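# Spectral Statistics of Quantum Maps at the Heisenberg Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the two-level form factor of an arbitrary $N$-dimensional quantum map composed with Haar unitary noise that conserves a set of coarse observables. Suppose that the resolution of the coarse graining and the mixing time are at most a small power of $N$. Then the deviation from random matrix theory, at short times and at the Heisenberg time, is given by the spectral determinant of the coarse-grained evolution. For analytic area-preserving maps close to a cat map, a suitable noise that disappears in the classical limit yields the Perron–Frobenius determinant. The relation between smooth and oscillatory correlations conjectured by Andreev and Altshuler therefore holds for these systems. It is not universal: it fails for two strongly coupled random subsystems.

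---

The levels of a quantum system with chaotic classical motion are expected to follow random matrix (RM) theory [1]. A given system also departs from RM theory, in a way that reflects its own dynamics. This Letter concerns the departure at the Heisenberg time, which perturbation theory does not reach.

A quantum map is a unitary $N\times N$ matrix $U$. It has two time scales: the mixing time $m$ and the Heisenberg time $N$. Their ratio $N/m$ plays the part of the conductance of a metallic grain. The form factor and the two-level correlator of the eigenphases are

$$S(t)=\langle|{\rm Tr}\,U^t|^2\rangle,\qquad R(\theta)=\sum_{t\ne0}S(|t|)e^{it\theta},\tag{1}$$

where $\langle\cdot\rangle$ is the ensemble average. For Haar distributed $U$ one has $S(t)=\min\{t,N\}$. The cusp at $t=N$ corresponds to oscillations of $R$ on the scale of the level spacing.

The smooth part of the correlator follows from periodic orbits [2] or, in a disordered grain, from diffusion modes [3]. Kravtsov and Mirlin [4] found the correction at low frequencies. Andreev and Altshuler [5] discovered a second stationary point of the $\sigma$-model, which multiplies the oscillations by a spectral determinant of the diffusion operator. The same determinant gives the smooth part. They conjectured that every chaotic system has such an operator, so that the resulting relation between the two parts is universal. Agam, Altshuler and Andreev [6] identified the operator with the Perron–Frobenius operator; see also [7]. Bogomolny and Keating [8] obtained a formula that weights repeated orbits differently. Zirnbauer [9] argued that the field theory of a map requires an average over noise that vanishes in the classical limit.

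These derivations, and the later ones in [10], are not rigorous. For band matrices there are proofs for the smooth part [11] and for the RM limit [12]. For chaotic systems there are proofs for smoothed statistics under random perturbations [13] and for the spectrum of the noisy propagator of density matrices [14]. We know of no proof of the determinant formula at the Heisenberg time for a system with a chaotic classical limit.

In this Letter we prove it for noisy maps. Fix any unitary $V$ and any decomposition

$$\mathbb C^N=\bigoplus_\nu\mathbb C^{d_\nu}\otimes\mathbb C^{n_\nu},\qquad U=VK,\qquad K=\bigoplus_\nu1\otimes K_\nu,\tag{2}$$

where the $K_\nu\in U(n_\nu)$ are independent and Haar distributed. The same $K$ is used at every time step. Put $n=\min n_\nu$ and call $M=N/n$ the resolution.

The observables conserved by the noise form the algebra $\mathcal A=\bigoplus{\rm Mat}(d_\nu)\otimes1$. Note that $\sum d_\nu\le M$ and $\dim\mathcal A\le M^2$. The map $\Pi(B)=\langle KBK^\dagger\rangle$ is the orthogonal projection onto $\mathcal A$ for the Hilbert–Schmidt norm $\|\cdot\|_2$. The coarse-grained evolution is

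$$\mathcal L(A)=\Pi(VAV^\dagger),\qquad A\in\mathcal A.$$

If all $d_\nu=1$, the blocks are cells and $\mathcal L$ is the Markov matrix of transitions between them. It need not be reversible. If there is a single block, $\mathcal L$ is the quantum channel of a small system coupled to a random bath.

Let $\mathcal L_0$ be the restriction of $\mathcal L$ to traceless observables. A mixing time is any integer $m\ge1$ such that $\|\mathcal L_0^mA\|_2\le\frac12\|A\|_2$ for all traceless $A\in\mathcal A$. Define

$$\tau_t={\rm tr}\,\mathcal L_0^t,\qquad D(z)=\det(1-z\mathcal L_0)=\exp\Big(-\sum_{t\ge1}\frac{\tau_tz^t}t\Big),\qquad P(\theta)=\Big|\frac{D(1)}{D(e^{i\theta})}\Big|^2,\tag{3}$$

$$h_j=\int_{-\pi}^{\pi}\frac{P(\theta)-1}{4\sin^2(\theta/2)}\,e^{-ij\theta}\,\frac{d\theta}{2\pi}.\tag{4}$$

**Theorem 1.** *There are absolute constants $c_0,C>0$ such that every ensemble (2) with $N\ge C$ and $Mm\le N^{c_0}$ satisfies*

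$$\sum_{1\le t\le\exp\sqrt N}\big|S(t)-\min\{t,N\}-t\tau_t-h_{t-N}\big|\le\frac{(Mm\ln N)^C}{N}.\tag{5}$$

The errors in (5) are summed over time. Hence, apart from harmonics with $|t|>\exp\sqrt N$, we have $R=2\pi N\delta(\theta)+R_{\rm p}+R_{\rm osc}$ with an error of the same order, uniformly in $\theta$. Here

$$R_{\rm osc}(\theta)=\frac{\cos N\theta}{2\sin^2(\theta/2)}\,P(\theta),\qquad R_{\rm p}(\theta)=-\frac1{2\sin^2(\theta/2)}-\frac{\partial^2\ln P(\theta)}{\partial\theta^2}.\tag{6}$$

This is the relation conjectured in [5], in its form for maps. The second difference of $S$ at $t=N+j$, which equals $-\delta_{j0}$ in RM theory, becomes minus the $j$th Fourier coefficient of $P$. For example, a single real resonance $\xi$ gives $\tau_t=\xi^t$ and $h_j=-\xi^{|j|+1}/(1-\xi^2)$.

For a chaotic map the noise can be removed from the answer. Let $f(x)=f_0x+f_1(x)$ be an area-preserving map of the two-torus. Here $f_0\in SL(2,\mathbb Z)$ has trace greater than 2, and $f_1$ is periodic, real analytic and sufficiently small in $C^1$.

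By a quantization of $f$ we mean, along a sequence $N\to\infty$, unitaries $V$ and linear maps $a\mapsto{\rm Op}(a)$ from smooth functions to matrices. These maps must preserve the unit and adjoints, be bounded in $N$ for each $a$, and obey

$$\|{\rm Op}(a){\rm Op}(b)-{\rm Op}(ab)\|\to0,\qquad N^{-1}{\rm Tr}\,{\rm Op}(a)\to\int a,\qquad\|V^\dagger{\rm Op}(a)V-{\rm Op}(a\circ f)\|\to0.$$

**Theorem 2.** *For every quantization of such an $f$ there are decompositions (2), with all $d_\nu=1$, that have the following two properties as $N\to\infty$.*

*(a) All members of the ensemble have the classical limit $f$: for every trigonometric polynomial $a$,*

$$\sup_KN^{-1}\|U^\dagger{\rm Op}(a)U-{\rm Op}(a\circ f)\|_2^2\to0.$$

*(b) The sum in (5) tends to zero when $D$, $P$ and $h_j$ are computed from the classical traces*

$$\tau_t=\sum_{x:\,f^t(x)=x}\frac1{|\det(1-df^t(x))|}-1.\tag{7}$$

With (7), $(1-z)D(z)$ is the Perron–Frobenius determinant of $f$. Its zeros are the inverse Ruelle–Pollicott resonances.

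The relation (6) does not follow from RM statistics alone. Let $N=n^2$ and $U=(U_1\otimes U_2)B$, with independent factors. The matrices $U_1,U_2$ are Haar distributed in $U(n)$. The coupling $B$ is Brownian motion on $U(N)$ for the Hilbert–Schmidt metric, run for the time at which $\langle B\rangle=\sqrt\rho\,1$. Related bipartite models were studied in [15].

**Theorem 3.** *For this ensemble and every sufficiently small fixed $\rho>0$,*

$$\sum_{t\ge1}\big|S(t)-\min\{t,N\}-t(t-1)\rho^t-h_{t-N}\big|\to0,$$

*where $h_j$ is given by (4) with*

$$P(\theta)=\frac{|1-\rho e^{i\theta}|^2}{(1-\rho)^2}\prod_{t\ge1}\frac1{1+x_t},\qquad x_t=4\rho^t\sin^2\frac{t\theta}2.\tag{8}$$

With this smooth part, (6) would require $e^{-x_t}$ in place of $1/(1+x_t)$. The true amplitude is strictly larger for every $\theta\not\equiv0\pmod{2\pi}$, so (6) fails.

We turn to the proofs. We first express $S(t)$ exactly through averages of characters of $U(N)$. We then evaluate the contribution of small representations, and show that large ones are negligible. The last step is the main one. Below, $c$ and $C$ are positive absolute constants that may change from line to line.

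Consider the irreducible characters $\chi_\lambda$ with highest weights

$$\lambda=\big(p,1^q,0^{N-2-q-q'},(-1)^{q'},-p'\big),\qquad p,p'\ge1,\quad q,q'\ge0,\quad p+q=p'+q',$$

where exponents denote repetition and $q+q'\le N-2$. Set

$$k=p+q,\qquad j=p-1-q',\qquad w_\lambda=(-1)^{q+q'}\langle\chi_\lambda(U)\rangle.$$

Then $|j|<k$. Since $N+j-k=N-1-q-q'$ and $N+j+k=N+p+p'-1$, we also have

$$N+j>\max\{k,N/2\}.\tag{9}$$

For $|\alpha|,|\beta|<1$ introduce

$$Z=\frac{\det(1-\gamma U)\det(1-\delta U^\dagger)}{\det(1-\alpha U)\det(1-\beta U^\dagger)},\qquad\Phi(\gamma,\delta)=\sum_\lambda w_\lambda\,\alpha^{p-1}\beta^{p'-1}\gamma^q\delta^{q'}.$$

Character expansions of such products and ratios are known from Haar averages and from $L$-functions [16]. We need the following version.

**Lemma 1.** *Let $U$ be any random unitary matrix whose law is invariant under $U\to e^{i\phi}U$. Then*

$$\frac{(1-\alpha\beta)(1-\gamma\delta)}{(1-\alpha\delta)(1-\beta\gamma)}\langle Z\rangle=1+(\alpha-\gamma)(\beta-\delta)\Big[\Phi(\gamma,\delta)-(\gamma\delta)^{N-1}\Phi(\delta^{-1},\gamma^{-1})-\frac{(\gamma\delta)^N}{(1-\alpha\delta)(1-\beta\gamma)}\Big],\tag{10}$$

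$$S(t)=\min\{t,N\}+\sum_{\lambda:\,k=t}w_\lambda-\sum_{\lambda:\,j=t-N}w_\lambda.\tag{11}$$

*Proof.* Let $y$ run over $u=1/\gamma$, $v=\delta$ and the eigenvalues $x_1,\dots,x_N$ of $U$. Form the determinant of order $N+2$ with rows

$$\Big(\frac{y^N}{1-\alpha y},\ y^{N-1},\ \dots,\ y,\ 1,\ \frac1{y-\beta}\Big).$$

Multiplying a row by $(1-\alpha y)(y-\beta)$ turns its entries into polynomials. Their coefficient matrix is tridiagonal, with determinant $1-\alpha\beta$. So our determinant equals $(1-\alpha\beta)\Delta(y)/\prod_y(1-\alpha y)(y-\beta)$, where $\Delta$ is the Vandermonde determinant.

Alternatively, for small $\alpha,\beta$ write the outer columns as $\sum_p\alpha^{p-1}y^{N-1+p}$ and $\sum_{p'}\beta^{p'-1}y^{-p'}$. Expand along the rows $u,v$ and divide by $\Delta(x)$. By Weyl's formula each complementary minor becomes a character.

Deleting both outer columns gives the trivial character. Deleting the columns $y^{N-1-q}$ and $y^{q'}$ gives $\chi_\lambda$, whose average vanishes unless $p+q=p'+q'$. Deleting one outer and one inner column gives a character of nonzero degree, whose average vanishes. Equating the two evaluations and cancelling $(-1)^N$, we get

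$$\frac{(1-\alpha\beta)(u-v)u^N\langle Z\rangle}{(1-\alpha u)(u-\beta)(1-\alpha v)(v-\beta)}=\frac{u^N}{(1-\alpha u)(v-\beta)}+\sum_\lambda w_\lambda\alpha^{p-1}\beta^{p'-1}u^{N-1-q}v^{q'}-(u\leftrightarrow v),$$

where the exchange applies to both terms on the right. Division by $u^{N-1}$ gives (10). The identity extends to $|\alpha|,|\beta|<1$ because $w_\lambda$ grows at most polynomially at fixed $N$.

The prefactor in (10) equals $1-(\alpha-\gamma)(\beta-\delta)/[(1-\alpha\delta)(1-\beta\gamma)]$. As $\gamma\to\alpha$ and $\delta\to\beta$, phase invariance gives

$$\frac{\langle Z\rangle-1}{(\alpha-\gamma)(\beta-\delta)}\to\sum_{t\ge1}S(t)(\alpha\beta)^{t-1}.$$

Comparing powers of $\alpha\beta$ yields (11). ∎

Thus the same numbers $w_\lambda$ determine short times and the Heisenberg time. The last sum in (11) is probed at the point

$$\alpha=\beta=\sqrt\rho\,e^{i\theta/2},\qquad\gamma=\delta=\sqrt\rho\,e^{-i\theta/2},\qquad0\le\rho<1.\tag{12}$$

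There $\Phi(\gamma,\delta)=\sum w_\lambda\rho^{k-1}e^{ij\theta}$, and $Z$ has modulus one:

$$Z=e^{i\Xi},\qquad\Xi=\sum_{t\ge1}\frac{a_t}t\big({\rm Tr}\,U^t+{\rm Tr}\,U^{-t}\big),\qquad a_t=2\rho^{t/2}\sin\frac{t\theta}2.$$

The next lemma is a quantitative form of the familiar Gaussian behavior of traces [17,18].

**Lemma 2.** *For the ensemble (2), $S(t)=t(1+\tau_t)+O((Mt)^C/N)$. At the point (12),*

$$\frac{|1-\rho e^{i\theta}|^2}{(1-\rho)^2}\langle Z\rangle=g(\rho,\theta)+O\Big(\frac{M^C}{(1-\rho)^CN}\Big),\qquad g=\exp\Big(-4\sum_{t\ge1}\frac{\tau_t\rho^t}t\sin^2\frac{t\theta}2\Big).\tag{13}$$

*Proof.* We use concentration on products of unitary groups [19, Corollary 17]. For independent Haar matrices of sizes at least $n$, a real 1-Lipschitz function exceeds its mean by $x$ with probability at most $e^{-cnx^2}$. The metric is the $\ell^2$ sum of the Hilbert–Schmidt distances. Since $d_\nu\le M$, a $\Lambda$-Lipschitz function $F$ of one or several independent copies of $K$ therefore satisfies

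$${\rm Prob}(|F-\langle F\rangle|>x)\le4\exp\big(-cNx^2/M^2\Lambda^2\big).\tag{14}$$

A *word* of length $s$ is a product of $s$ factors $U^{\pm1}$ and of fixed matrices of norm at most one. Its degree is the sum of the exponents. Its trace has $\Lambda\le s\sqrt N$, and so fluctuates by at most $CMs$ in $L^4$. The mean of the trace vanishes if the degree is not zero.

Let $A_\alpha$ run over the orthonormal basis $e_{il}\otimes1/\sqrt{n_\nu}$ of $\mathcal A$, where the $e$'s are matrix units. Note that $\|A_\alpha\|\le n^{-1/2}$. For words $B,B'$ of lengths $s,s'$ and nonzero degrees we obtain

$${\rm Tr}\big(\Pi(B)B'\big)=\sum_\alpha{\rm Tr}(A_\alpha^\dagger B)\,{\rm Tr}(A_\alpha B')=O(M^5ss'/N)\quad\text{in }L^2.\tag{15}$$

Let $X$ run over the matrices $1\otimes e_{xy}/\sqrt{n_\nu}$. For all matrices $B,B'$,

$$\sum_XX^\dagger BX=\Pi(B),\qquad\sum_X{\rm Tr}(X^\dagger B)\,{\rm Tr}(XB')=\sum_\alpha{\rm Tr}(A_\alpha BA_\alpha^\dagger B').\tag{16}$$

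Let $\partial_X$ be the derivation with $\partial_XU=UX$ and $\partial_XU^{-1}=-XU^{-1}$. Invariance of Haar measure gives $\langle\partial_XF\rangle=0$.

First take $F={\rm Tr}(X^\dagger AU^{-t}BU^t)$, with fixed $A,B$ and $\Pi(A)=0$. Summing over $X$ gives

$$\sum_{s=1}^t\Big\langle{\rm Tr}\big(\Pi(AU^{-t}BU^s)U^{t-s}\big)-{\rm Tr}\big(\Pi(AU^{s-t})U^{-s}BU^t\big)\Big\rangle=0.$$

The term $s=t$ is $\langle{\rm Tr}(U^tAU^{-t}B)\rangle$. By (15), applied to the other terms, it is $O(M^5t^3\|A\|\|B\|/N)$.

For $A\in\mathcal A$ we have $UAU^{-1}=\mathcal LA+A'$, where $\Pi(A')=0$, $\|A'\|\le2\|A\|$ and $\|\mathcal LA\|\le\|A\|$. Iteration shows that for $A,B\in\mathcal A$

$$\langle{\rm Tr}(U^tAU^{-t}B)\rangle={\rm Tr}(B\,\mathcal L^tA)+O(M^5t^4\|A\|\|B\|/N).$$

Together with the bound on fluctuations, this gives

$$\Gamma_{t,u}:=\sum_\alpha{\rm Tr}(A_\alpha U^tA_\alpha^\dagger U^u)=\delta_{t,-u}(1+\tau_t)+O\big(M^C(t+|u|)^4/N\big)\quad\text{in }L^2.$$

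Next apply $\sum_X\partial_X$ to ${\rm Tr}(X^\dagger U^t)F$, for any smooth $F$:

$$\langle F\,{\rm Tr}\,U^t\rangle=-\sum_{s=1}^{t-1}\big\langle F\,{\rm Tr}\big(\Pi(U^s)U^{t-s}\big)\big\rangle-\sum_X\big\langle{\rm Tr}(X^\dagger U^t)\,\partial_XF\big\rangle.$$

The first sum is controlled by (15). In the second we use $\sum_X{\rm Tr}(X^\dagger U^t)\,\partial_X{\rm Tr}\,U^u=u\Gamma_{t,u}$. The choice $F={\rm Tr}\,U^{-t}$ proves the formula for $S(t)$.

For $F=e^{ix\Xi}$ with $|x|\le1$, we find

$$\langle F\,{\rm Tr}\,U^{\pm t}\rangle=ixa_t(1+\tau_t)\langle F\rangle+O\big(M^Ct^4(1-\rho)^{-C}/N\big).$$

The lower sign follows by complex conjugation. Hence $\psi(x)=\langle e^{ix\Xi}\rangle$ obeys

$$\psi'(x)=-2x\sigma\psi(x)+O\big(M^C(1-\rho)^{-C}/N\big),\qquad\sigma=\sum_ta_t^2(1+\tau_t)/t.$$

Here $\sigma\ge0$, because $1+\tau_t$ is the trace of the completely positive map $\mathcal L^t\Pi$. So $\psi(1)$ equals $e^{-\sigma}$ up to an error of the same size, which is (13). ∎

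We now come to the large representations. From here to the end of the proof of Theorem 1, $Mm\le N^{c_0}$ with $c_0$ small, and $N$ is large.

**Lemma 3.** *With $\kappa=\min\{k,N\}$,*

$$|w_\lambda|\le2(k+1)^{4M^2}\exp\big(-c\kappa/M^{11}m\big).\tag{17}$$

*Proof.* Let $\pi$ be the representation with character $\chi_\lambda$. We use the same letter for the action of the complex Lie algebra $\mathfrak{gl}_N$. Let $\mathcal K$ be the group of all matrices $K$. Then $Q=\langle\pi(K)\rangle$ projects onto the $\mathcal K$-fixed vectors, and $|w_\lambda|=|{\rm tr}\,T|$ with $T=Q\pi(V)Q$. We bound the rank and the spectral radius of $T$.

The representation $\pi$ occurs in ${\rm Sym}^{p-1}\otimes\bigwedge^{q+1}\otimes({\rm Sym}^{p'-1}\otimes\bigwedge^{q'+1})^*$, the powers being those of $\mathbb C^N$. This space has bidegree $(k,k)$ in the algebra generated by one commuting and one anticommuting copy of $\mathbb C^N$ and of its dual. By the first fundamental theorem of invariant theory [20], the $\mathcal K$-invariants of that algebra are generated by the quadratic contractions over the indices of $\mathbb C^{n_\nu}$. There are $4\sum d_\nu^2\le4M^2$ of these, and they commute up to sign. Hence ${\rm rank}\,Q\le(k+1)^{4M^2}$.

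Call a unitary $W$ *mixing* if $\|\Pi(WAW^\dagger)\|_2\le\|A\|_2/(12M^4)$ for all traceless $A\in\mathcal A$. We shall prove that

$$\|Q\pi(W)Q\|\le\exp(-c\kappa/M^{10})\qquad\text{for mixing }W.\tag{18}$$

To deduce (17), put $r=m\lceil\log_2(24M^4)\rceil\le CMm$. Let $W=VK^{(1)}V\cdots K^{(r-1)}V$, with independent copies of $K$. Then $T^r=\langle Q\pi(W)Q\rangle$. The map $A\mapsto\Pi(WAW^\dagger)$ has mean $\mathcal L^r$, and $\|\mathcal L_0^r\|\le1/(24M^4)$.

The entries ${\rm Tr}(A_\alpha^\dagger WA_\beta W^\dagger)$ of this map have Lipschitz constant at most $2\sqrt{r/n}$. By (14), they all lie within $1/(24M^6)$ of their means outside an event of probability $e^{-N}$. Outside that event $W$ is mixing. Thus $\|T^r\|\le2\exp(-c\kappa/M^{10})$. Taking the $r$th root bounds the spectral radius and gives (17).

It remains to prove (18). For a subspace $\mathfrak h\subset\mathfrak{gl}_N$ put $J_{\mathfrak h}=\sum_Y\pi(Y)^\dagger\pi(Y)$, summed over an orthonormal basis of $\mathfrak h$. For the whole algebra this is the scalar

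$$\Omega=\sum_i\lambda_i(\lambda_i+N+1-2i)=2k(N+j)\ge k(N+k)/2,\tag{19}$$

where we used (9). Let $\mathfrak k=\bigoplus1\otimes{\rm Mat}(n_\nu)$, and write $J=J_{\mathfrak k}$ and $J'=\pi(W)J\pi(W)^\dagger$. We must show that the kernels of $J$ and $J'$ are almost orthogonal.

On the $\mathcal K$-isotypic component of highest weight $\mu=(\mu^\nu_i)$, the operator $J$ equals

$$\sum_\nu d_\nu^{-1}\sum_i\mu^\nu_i(\mu^\nu_i+n_\nu+1-2i),\qquad|\mu_i^\nu|\le k.\tag{20}$$

An operator $\pi(Y)$ maps this component into components whose highest weights differ from $\mu$ by a weight of $\mathfrak{gl}_N$. So it changes at most two entries of $\mu$, each by one, and it changes (20) by at most $4(N+k)$. For $u$ in one component it follows that

$$\sum_Y\|[\pi(Y),J]u\|^2\le16(N+k)^2\,\Omega\,\|u\|^2,\tag{21}$$

where $Y$ runs over an orthonormal basis of $\mathfrak{gl}_N$. The form on the left is $\mathcal K$-invariant, so it does not couple different components. Hence (21) holds for all $u$. By conjugation it also holds with $J'$ in place of $J$.

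*First we bound the average $\bar J=\langle\pi(K)J'\pi(K)^\dagger\rangle$ from below.* Let $\Theta$ be the average over $K$ of the orthogonal projection onto $KW\mathfrak kW^\dagger K^\dagger$. Explicitly,

$$\Theta(Y)=\sum_\nu d_\nu^{-1}\sum_{i,l}\big\langle KBK^\dagger\,Y\,KB^\dagger K^\dagger\big\rangle,\qquad B=W(e_{il}\otimes1)W^\dagger,$$

with $e_{il}\otimes1$ in block $\nu$. The operator $\Theta$ is nonnegative and commutes with $\Pi$.

Let $\Pi(Y)=0$ and $\|Y\|_2=1$. Write $KBK^\dagger=\Pi(B)+G$, so that $\langle G\rangle=\Pi(G)=0$ and $\|G\|\le2$. The terms of ${\rm Tr}(Y^\dagger\Theta(Y))$ that are linear in $G$ average to zero.

For the quadratic term, use the Haar identity for the derivation $G\mapsto[X,G]$, $G^\dagger\mapsto[X,G^\dagger]$. Applied to ${\rm Tr}(X^\dagger GYG^\dagger Y^\dagger)$ and summed by (16), it gives

$$\langle{\rm Tr}(GYG^\dagger Y^\dagger)\rangle=-\sum_\alpha\big\langle{\rm Tr}(A_\alpha^\dagger GY)\,{\rm Tr}(A_\alpha G^\dagger Y^\dagger)\big\rangle=O(M^5/N^2).$$

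Two further terms vanish because $\Pi(G)=\Pi(Y)=0$. The last estimate follows from (14), since both traces are centered and have $\Lambda\le4/\sqrt n$.

On $\mathcal A$ we have $\|\cdot\|\le\|\cdot\|_2/\sqrt n$. As $W$ is mixing, $\Pi(B)$ therefore differs from the scalar $\delta_{il}n_\nu/N$ by at most $\sqrt M/(12M^4)$ in norm. The weights $d_\nu^{-1}$ of all terms in $\Theta$ add up to at most $M$. Consequently

$${\rm Tr}(Y^\dagger\Theta(Y))\ge\sum_\nu\frac{n_\nu^2}{N^2}-\frac1{4M^2}-\frac{CM^6}{N^2}\ge\frac1{2M^2}.$$

Thus $\Theta\ge(1-\Pi)/(2M^2)$. Pairing with the nonnegative form $Y\mapsto\|\pi(Y)u\|^2$ gives $\bar J\ge(\Omega-J_{\mathcal A})/(2M^2)$. Since $\|\pi(Y)\|\le2k\|Y\|$, we have $J_{\mathcal A}\le4k^2M^2/n\le\Omega/2$. Hence

$$\bar J\ge\Omega/(4M^2).\tag{22}$$

*Next we compare $J'$ with $\bar J$ on vectors where $J$ is small.* Give $\mathcal K_0=\prod SU(n_\nu)\subset\mathcal K$ the metric induced by $\|\cdot\|_2$. Its Ricci curvature is at least $\min n_\nu/(2d_\nu)\ge\omega:=N/(2M^2)$. The heat semigroup therefore satisfies the Bakry–Émery bound $|\nabla e^{s\Delta}F|^2\le e^{-2\omega s}e^{s\Delta}|\nabla F|^2$ [21]. Summing over coordinates, this also holds for vector-valued $F$.

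Let $J_s$ be the average of $\pi(K)J'\pi(K)^\dagger$ against the heat kernel of $\mathcal K_0$ at time $s$. Let $iH$ run over an orthonormal basis of the Lie algebra of $\mathcal K_0$, so that $\sum_H\pi(H)^2\le J$. For a unit vector $u$,

$$\frac d{ds}(u,J_su)=-\sum_H\big(u,[\pi(H),[\pi(H),J_s]]u\big)=-2\,{\rm Re}\sum_H\big(\pi(H)u,[\pi(H),J_s]u\big).$$

Apply the gradient bound to $F(K)=\pi(K)J'\pi(K)^\dagger u$ and use (21). This gives

$$\sum_H\|[\pi(H),J_s]u\|^2\le16e^{-2\omega s}(N+k)^2\Omega.$$

Moreover $J_s\to\bar J$ as $s\to\infty$. Indeed, $J'$ comes from an element of $\mathfrak{gl}_N\otimes\mathfrak{gl}_N$, whose weights have $\ell^1$ norm at most 4. A nontrivial one-dimensional character of $\mathcal K$ has a weight of norm at least $n>4$. So the averages over $\mathcal K_0$ and $\mathcal K$ agree. The Cauchy–Schwarz inequality and integration in $s$ now yield

$$|(u,(J'-\bar J)u)|\le\frac{16M^2(N+k)}N\sqrt{\Omega\,(u,Ju)}.$$

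By (19), $\Omega N^2/(N+k)^2\ge\kappa N/4$. Combining this with (22), we obtain for unit vectors

$$(u,Ju)\le2^{-16}\kappa N/M^8\quad\Longrightarrow\quad(u,J'u)\ge\Omega/(8M^2).\tag{23}$$

*Finally we amplify (23) with a polynomial in $J'$.* This device is familiar from gapped spin systems [22]. Let $\mathcal H_l$ be the sum of the isotypic components with $\sum|\mu_i^\nu|\le l$. If $l\le2^{-17}\kappa/M^8$, then (20) gives $J\le2lN$ on $\mathcal H_l$, and (23) applies there.

The operator $I=1-J'/\Omega$ satisfies $0\le I\le1$ and maps $\mathcal H_l$ into $\mathcal H_{l+4}$. For such $l$ and $u\in\mathcal H_l$,

$$\|Iu\|^2\le(u,Iu)\le\Big(1-\frac1{8M^2}\Big)\|u\|^2.$$

Let $v,v'$ be $\mathcal K$-fixed unit vectors. Starting from $v\in\mathcal H_0$, we may apply this inequality $b=\lfloor2^{-19}\kappa/M^8\rfloor+1$ times. Since $I$ fixes $\pi(W)v'$,

$$|(\pi(W)v',v)|=|(\pi(W)v',I^bv)|\le e^{-b/16M^2}.$$

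This proves (18) and the lemma. ∎

*Proof of Theorem 1.* Put $L=Mm\ln N$, $k_0=\lceil L^{15}\rceil$ and $\rho_0=1-1/(4k_0^2)$. For small $c_0$ we have $k_0\le N^{1/10}$. Each value of $k$ belongs to at most $N^2$ weights, so (17) gives

$$\sum_{k_0<k\le\exp\sqrt N}|w_\lambda|\le N^{-10},\qquad\sum_\lambda|w_\lambda|\,\rho_0^{\max\{k,N/2\}-1}\le N^{-10}.\tag{24}$$

By (9), only weights with $k\le t$ occur in (11). The first bound in (24) therefore allows us to discard all weights with $k>k_0$.

For $t\le k_0$ the last sum in (11) is empty. Lemma 2 then gives $\sum_{k=t}w_\lambda=t\tau_t+O(L^C/N)$. Also $|\tau_t|\le M^22^{-\lfloor t/m\rfloor}$, so $\sum_{t>k_0}t|\tau_t|\le N^{-10}$. This settles the first sum in (11).

For the second sum set $\phi(\rho,\theta)=\sum_{k\le k_0}w_\lambda\rho^ke^{ij\theta}$, and evaluate (10) at the point (12) with $\rho\le\rho_0$. The monomials of the second term in the bracket have modulus $\rho^{N+j-1}$. By (9) and (24) that term is negligible, and so are the third term and the part $k>k_0$ of the first. Thus (13) gives

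$$\big|g(\rho,\theta)-1+4\sin^2(\theta/2)\,\phi(\rho,\theta)\big|\le L^C/N,\qquad0\le\rho\le\rho_0.\tag{25}$$

We need this at $\rho=1$. Write $g=1+\sum_{k\ge1}g_k(\theta)\rho^k$. Each $g_k$ is a trigonometric polynomial of degree at most $k$, divisible by $\sin^2(\theta/2)$. The bound on $\tau_t$ gives $|g|\le e^{CL^2}$ for complex $|\rho|\le2^{1/2m}$. Hence

$$|g_k|\le e^{CL^2}2^{-k/2m}.\tag{26}$$

We may therefore truncate $g$ in (25) at order $k_0$. The expression inside the modulus is then a polynomial of degree at most $k_0$ in $\rho$. By Markov's inequality, its derivative on $[0,1]$ is at most $2k_0^2$ times its maximum there. Its maximum on $[0,1]$ is thus at most twice its maximum on $[0,\rho_0]$. So the truncated form of (25) holds at $\rho=1$.

If $F$ is a trigonometric polynomial of degree less than $k$, each of its coefficients is at most $k^2\sup|4\sin^2(\theta/2)F|$. This follows by summing second differences twice. Apply it to

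$$F=\phi(1,\theta)+\sum_{k\le k_0}\frac{g_k(\theta)}{4\sin^2(\theta/2)},$$

and, using (26), to each $g_k/[4\sin^2(\theta/2)]$ with $k>k_0$. Since $g(1,\theta)=P(\theta)$, we obtain

$$\sum_{i\in\mathbb Z}\Big|h_i+\sum_{\lambda:\,k\le k_0,\ j=i}w_\lambda\Big|\le L^C/N.$$

Substitution into (11) proves (5). The same bounds show that the $h_i$ with $|i|\ge k_0$ are negligible, which justifies (6). ∎

Consider now the torus map.

*Proof of Theorem 2.* Let $\mathcal Ua=a\circ f$. Faure and Roy [23, Theorem 6 and Proposition 9] proved that conjugation by a suitable positive Fourier multiplier turns $\mathcal U$ into a trace class operator $\mathcal R$. They also proved ${\rm Tr}\,\mathcal R^t=1+\tau_t$, with $\tau_t$ as in (7).

The constant mode splits off, so $\det(1-z\mathcal R)=(1-z)D_f(z)$ with $D_f$ entire. An analytic area-preserving Anosov map is mixing. Hence the matrix elements of $\mathcal R^t$ between nonconstant Fourier modes tend to zero. The corresponding elements of $(1-z\mathcal R)^{-1}$ then have no poles in $|z|\le1$. So $D_f$ has no zeros in some disc $|z|\le1+\eta$.

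We approximate this determinant by four successive limits.

(i) Let $u_\epsilon$ be a smooth even probability density supported within distance $\epsilon$ of the origin. Let $\mathcal G$ be convolution with $u_\epsilon*u_\epsilon$. As $\epsilon\to0$, $\mathcal G\to1$ strongly, so $\mathcal{RG}\to\mathcal R$ in trace norm. The Fourier multipliers cancel in the absolutely convergent sums for the traces of powers. Hence $\det(1-z\mathcal{UG})=\det(1-z\mathcal{RG})$.

(ii) Take a square grid of points $x_\nu$ and put $\psi_\nu(x)=u_\epsilon(x-x_\nu)/\sum_\mu u_\epsilon(x-x_\mu)$. As the grid is refined, the kernel $\sum_\nu\psi_\nu(x)\psi_\nu(y)/\int\psi_\nu$ tends to the kernel of $\mathcal G$ with all derivatives, and hence in trace norm. So the finite matrix

$$\mathcal P_{\nu\mu}=\int\psi_\nu\,(\psi_\mu\circ f)\Big/\int\psi_\nu$$

satisfies $\det(1-z\mathcal P)\to\det(1-z\mathcal{UG})$.

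(iii) Cut the torus into much smaller squares. Assign each square independently to the cell $\mathcal C_\nu$ with probability $\psi_\nu$, evaluated at its center. The cells have diameter $O(\epsilon)$. For almost all $(x,y)$ the points $x,f(x),y,f(y)$ are distinct. As the squares shrink, the first two moments therefore show that, in probability,

$$|\mathcal C_\nu|\to\int\psi_\nu,\qquad|\mathcal C_\nu\cap f^{-1}\mathcal C_\mu|\to\int\psi_\nu\,(\psi_\mu\circ f).$$

Fix a realization close to these limits.

(iv) Approximate $\sum_\nu\nu\,1_{\mathcal C_\nu}$ in $L^2$ by a smooth real function $b$. Let $E_\nu$ be the spectral projector of ${\rm Op}(b)$ for the eigenvalues whose nearest label is $\nu$, with ties broken in a fixed way. For every polynomial $F$ we have $\|F({\rm Op}(b))-{\rm Op}(F\circ b)\|\to0$. In particular, the eigenvalue distribution of ${\rm Op}(b)$ tends to the distribution of $b$. Improving $b$ slowly as $N\to\infty$, we can thus arrange that

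$$\limsup_{N\to\infty}N^{-1/2}\|E_\nu-{\rm Op}(a)\|_2\le\|1_{\mathcal C_\nu}-a\|_{L^2}\tag{27}$$

for all smooth $a$. Use the ranges of the $E_\nu$ in (2). Then $n_\nu/N\to|\mathcal C_\nu|$ and $N^{-1}{\rm Tr}(E_\mu VE_\nu V^\dagger)\to|\mathcal C_\nu\cap f^{-1}\mathcal C_\mu|$.

It follows that $D\to D_f$ uniformly on $|z|\le1+\eta$ in the iterated limit. By Cauchy's estimates, the sequences $t\tau_t$ and $h_j$ converge in $\ell^1$ to their classical values.

Fix a partition far enough along these limits. As $N\to\infty$, $M$ stays bounded and $\mathcal L_0$ tends to a matrix of spectral radius less than one. So $m$ can be taken bounded, and the right side of (5) tends to zero.

By (27), ${\rm Op}(a\circ f)$ is asymptotically within $O(\epsilon)\sqrt N$, in the norm $\|\cdot\|_2$, of $\sum_\nu a(f(x_\nu))E_\nu$. The latter matrix commutes with every $K$. Refining the partition slowly enough with $N$ now gives both (a) and (b). ∎

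Consider finally the two coupled subsystems.

*Proof of Theorem 3.* The heat kernel satisfies $\langle\pi(B)\rangle=\rho^{\Omega/2N}$. By (19), $w_\lambda=\rho^{k(N+j)/N}w^0_\lambda$, where $w^0_\lambda$ refers to $U_0=U_1\otimes U_2$.

For a partition $\mu$ put $p_\mu=\prod_i{\rm Tr}\,U_0^{\mu_i}$. Let $z_\mu$ be the order of the centralizer of a permutation of cycle type $\mu$. For $U_0$,

$$\langle Z\rangle=\sum_{|\mu|=|\mu'|}\frac{\langle p_\mu\bar p_{\mu'}\rangle}{z_\mu z_{\mu'}}\prod_i(\alpha^{\mu_i}-\gamma^{\mu_i})\prod_i(\beta^{\mu'_i}-\delta^{\mu'_i}).\tag{28}$$

Each average in (28) is the square of the corresponding average over $U(n)$. By orthogonality of characters, the latter is at most $\sqrt{z_\mu z_{\mu'}}$ in modulus, and it equals $z_\mu\delta_{\mu\mu'}$ once $n\ge|\mu|$ [17]. So the fractions in (28) are bounded by one and tend to $\delta_{\mu\mu'}$. Coefficient by coefficient,

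$$\langle Z\rangle\to\prod_{t\ge1}\big[1-(\alpha^t-\gamma^t)(\beta^t-\delta^t)\big]^{-1}.\tag{29}$$

In (10), $\Phi(\gamma,\delta)$ is exactly the part of the bracket of degree at most $N-2$ in $(\gamma,\delta)$. Every nonconstant term of (28) is divisible by $(\alpha-\gamma)(\beta-\delta)$, and $k$ has at most $2^k$ partitions. Hence $|w_\lambda^0|\le C^k$ uniformly in $N$, and $w_\lambda^0$ has a limit $w_\lambda^\infty$ for fixed $p,q,p',q'$.

By (9), $|w_\lambda|\le(C\sqrt\rho)^k$. At most $k^2$ weights share a value of $k$. For small $\rho$, dominated convergence therefore gives $w_\lambda\to\rho^kw_\lambda^\infty$ in $\ell^1$.

The form factor of $U_0$ tends to $t^2$, so $\sum_{k=t}w_\lambda^\infty=t^2-t$ by (11). Evaluating (10) and (29) at the point (12) gives

$$1-4\sin^2(\theta/2)\sum_\lambda w_\lambda^\infty\rho^ke^{ij\theta}=P(\theta),$$

with $P$ as in (8). Substitution into (11) completes the proof. ∎

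We close with three comments.

1) Equation (10) shows which part of the picture of [5] is general. The two stationary points correspond to the exchange $\gamma\leftrightarrow1/\delta$, which is exact for every phase-invariant ensemble. The decay of $w_\lambda$ confines the deviations to the neighborhoods of $t=0$ and $t=N$. The determinant requires one more ingredient, supplied here by the Gaussian statistics of short-time traces. The ensemble of Theorem 3 has the first two properties and lacks the third.

2) In Theorem 2, an orbit of primitive period $t_p$ enters $S(t)$ with the factor $t\,t_p$. This agrees with the $\sigma$-model [7]. The diagonal approximation for a map without noise gives $t_p^2$ [8]. Our noise is invisible classically, but it is not small in operator norm, and it has many more parameters than the noise proposed in [9]. The theorem makes no claim about an individual map, and it gives no rate at which its cells may shrink.

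3) The noise breaks time-reversal symmetry, so the orthogonal and symplectic formulas of [5] are not covered. Neither is a conductance that stays finite as $N\to\infty$. The exponent $c_0$ has not been optimized.

---

[1] O. Bohigas, M.-J. Giannoni and C. Schmit, Phys. Rev. Lett. **52**, 1 (1984).

[2] M. V. Berry, Proc. R. Soc. London A **400**, 229 (1985).

[3] B. L. Altshuler and B. I. Shklovskii, Sov. Phys. JETP **64**, 127 (1986).

[4] V. E. Kravtsov and A. D. Mirlin, JETP Lett. **60**, 656 (1994).

[5] A. V. Andreev and B. L. Altshuler, Phys. Rev. Lett. **75**, 902 (1995).

[6] O. Agam, B. L. Altshuler and A. V. Andreev, Phys. Rev. Lett. **75**, 4389 (1995).

[7] A. V. Andreev, O. Agam, B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **76**, 3947 (1996).

[8] E. B. Bogomolny and J. P. Keating, Phys. Rev. Lett. **77**, 1472 (1996).

[9] M. R. Zirnbauer, arXiv:chao-dyn/9812023.

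[10] S. Gnutzmann and A. Altland, Phys. Rev. E **72**, 056215 (2005); S. Heusler, S. Müller, A. Altland, P. Braun and F. Haake, Phys. Rev. Lett. **98**, 044103 (2007).

[11] L. Erdős and A. Knowles, arXiv:1309.5106 and arXiv:1309.5107.

[12] H.-T. Yau and J. Yin, arXiv:2501.01718; L. Erdős and V. Riabov, arXiv:2506.06441.

[13] J. Moy, arXiv:2610.09869.

[14] S. Nonnenmacher, Nonlinearity **16**, 1685 (2003).

[15] F. Fritzsch and M. F. I. Kieler, arXiv:2302.09955.

[16] D. Bump and A. Gamburd, Commun. Math. Phys. **265**, 227 (2006); J. B. Conrey, D. W. Farmer and M. R. Zirnbauer, arXiv:math-ph/0511024; W. Sawin, Algebra Number Theory **14**, 867 (2020).

[17] P. Diaconis and M. Shahshahani, J. Appl. Probab. **31A**, 49 (1994); P. Diaconis and S. N. Evans, Trans. Amer. Math. Soc. **353**, 2615 (2001).

[18] J. A. Mingo, P. Śniady and R. Speicher, Adv. Math. **209**, 212 (2007).

[19] E. S. Meckes and M. W. Meckes, Electron. Commun. Probab. **18**, no. 78 (2013).

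[20] R. Howe, Trans. Amer. Math. Soc. **313**, 539 (1989).

[21] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[22] T. Kuwahara, I. Arad, L. Amico and V. Vedral, Quantum Sci. Technol. **2**, 015005 (2017).

[23] F. Faure and N. Roy, Nonlinearity **19**, 1233 (2006), arXiv:nlin/0601010.
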